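# An Exact Feasibility Test for Glycemic Safety Tubes with Time-Varying Parameters and Free Pump Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An artificial pancreas must keep glucose in range against unannounced meals and changing physiology, using a pump that cannot remove insulin. For the three-state Bergman model, Singh, Das, Basu and Jagtap gave six sufficient conditions for this task. This paper gives a necessary and sufficient condition. It applies to bounded meals and to parameters that vary arbitrarily in known intervals, when the pump limit and the initial state may be chosen. Some causal controller keeps glucose in the tube with a positive margin if and only if an explicit planar curve, for a small enough regularization parameter, ends below the upper glucose limit. A feedback law based on the glucose nadir predicted under pump suspension then succeeds, under explicit bounds on pump capacity and state estimation error. For a prescribed pump we give sufficient conditions, which follow from the earlier ones when their rate bounds hold throughout the funnels. On a family of patients with known parameters, the ratio of the certified meal bounds tends to infinity as glucose effectiveness tends to zero.

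**Keywords:** Artificial Pancreas Systems; Blood Glucose Control; Parametric Uncertainty; Performance Limits; Safety-Critical Control

## 1 Introduction

People with type 1 diabetes depend on external insulin. An artificial pancreas automates its delivery, with the aim of holding glucose between 70 and 180 mg/dL [2]. The two limits compete. Insulin given against a meal keeps acting after the meal ends, and the controller knows neither when that will happen nor how sensitive the patient will then be.

Funnel and prescribed performance methods enforce output bounds with simple feedback laws [3]. Under input limits they either impose sufficient feasibility conditions [4] or let the funnel widen [5]. Singh, Das, Basu and Jagtap [1] brought this approach to the Bergman model [6] as Glycemic Safety Tube Control (GSTC). Their Theorem 3.1, which is the closest earlier result, guarantees safety under six inequalities. When these fail, it does not tell whether another controller could succeed.

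Limits on glucose control have been studied in other settings. Goodwin et al. [7] found a trade-off between peak and nadir for linear positive systems. Townsend and coauthors [8, 9] characterized optimal boluses in nonlinear models, for a meal and a patient known in advance. For unknown disturbances, invariant set theory characterizes feasibility through a set in the full state space [10], and explicit sufficient conditions for infeasibility are known for discrete-time linear systems [11]. We know of no explicit exact test for the uncertain feedback problem of [1].

Our construction combines several known ideas. The saturating transformation and the staged invariance argument come from [1]. Measuring safety along a fallback trajectory is the principle of backup barrier functions [12], and monotonicity is used in trajectory-based certificates in [13, 14]. Giving insulin early and compensating by suspension is a heuristic of the OpenAPS algorithm oref1 [15]. Worst-case trajectories are a classical tool for planar switched systems [16]. The new point is that the resulting test is also necessary.

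The contributions are as follows.

- We give a necessary and sufficient test for keeping glucose in a tube with positive margin. It covers all causal controllers, with time-varying parameters and a free pump limit and initial state.
- We give a feedback law that succeeds whenever the test is passed, with explicit requirements on the pump and the estimator.
- For a prescribed pump and error level, we give sufficient conditions that need no bound on the derivative of the estimation error.
- We show that these conditions follow from those of [1], read as bounds over the funnels, and that they can certify meals larger by an arbitrarily large factor.

## 2 System Description and Problem Formulation

This section fixes the model, the class of controllers and the information available for feedback.

### 2.1 System Model

Let $G$ and $I$ be the deviations of glucose and plasma insulin from their basal values $G_b,I_b>0$, and let $X$ be the remote insulin action. With infusion rate $u\in[0,\overline u]$ and distribution volume $V>0$, the model is

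$$\dot G=-S_GG-X(G+G_b)+D,\qquad \dot X=-P_2X+P_3I,\qquad \dot I=-n(I+I_b)+u/V. \tag{1}$$

**Assumption 1.** The parameters $S_G,P_2,P_3,n$ are measurable functions of time with values in known intervals $[\underline S_G,\overline S_G]$, $[\underline P_2,\overline P_2]$, $[\underline P_3,\overline P_3]$, $[\underline n,\overline n]$ of positive numbers. An interval may be a single point.

**Assumption 2.** The meal input is measurable and satisfies $0\le D(t)\le\overline D$, where $\overline D>0$.

A choice of these five functions is a *scenario*. Since $G+G_b$ stays positive, we use the coordinate $Y=\ln(1+G/G_b)$ and write $x=(Y,X,I)$. Define

$$\xi^-(Y)=\min_{S_G}S_G(e^{-Y}-1),\qquad \xi^+(Y)=\max_{S_G}S_G(e^{-Y}-1)+\frac{\overline D}{G_b}e^{-Y}.$$

Let $f^-(X,I)$ and $f^+(X,I)$ be the minimum and maximum of $-P_2X+P_3I$ over the parameter intervals. Then

$$\xi^-(Y)-X\le\dot Y\le\xi^+(Y)-X,\qquad f^-(X,I)\le\dot X\le f^+(X,I), \tag{2}$$

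and the bounds on $\dot Y$ and $\dot X$ can be attained independently. The functions $\xi^-<\xi^+$ are locally Lipschitz and strictly decreasing. The functions $f^\pm$ are Lipschitz and increasing in $I$, and $f^\pm+\underline P_2X$ is nonincreasing in $X$.

We work in the forward invariant set

$$\mathcal X=\{x:X\ge\underline X,\ I\ge-I_b\},\qquad \underline X=-\overline P_3I_b/\underline P_2 .$$

### 2.2 Control Objective

Fix limits $-G_b<\underline G<0<\overline G$, and let $a<0<b$ be the corresponding values of $Y$.

For a given initial state, a *causal controller* assigns to each scenario a measurable input with values in $[0,\overline u]$. Scenarios that agree on $[0,t]$ must receive inputs that agree almost everywhere on $[0,t]$. Such a controller may use the exact state and the whole history of meals and parameters.

The tube is *achievable* if some finite $\overline u$, some $x(0)\in\mathcal X$ and some causal controller keep $Y$ in one compact subinterval of $(a,b)$ for all times and scenarios.

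**Problem 2.1.** Decide whether the tube is achievable. If it is, construct a feedback law that achieves it.

### 2.3 State Estimation and Uncertainty Characterization

Our feedback laws use only a state estimate.

**Assumption 3.** A measurable estimate $\hat x(t)$ is available, with $|\hat Y-Y|\le\Delta_Y$, $|\hat X-X|\le\Delta_X$ and $|\hat I-I|\le\Delta_I$ at all times.

The estimate may jump, so sampled estimates are allowed if $\Delta=(\Delta_Y,\Delta_X,\Delta_I)$ includes the hold error. We use the norm

$$\|x\|=|Y|+|X|/\underline P_2+c|I|,\qquad c=\overline P_3/(\underline P_2\,\underline n).$$

## 3 Control Design

We first describe a class of feedback laws and its worst-case behavior in the $(Y,X)$-plane. We then select the member of the class that solves Problem 2.1.

### 3.1 Bounded Transformation and Error Functions

As in [1], let $\Psi$ be a nondecreasing $C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

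An *error function* is a Lipschitz map $E:\mathbb R^3\to\mathbb R$ that is nondecreasing in $Y$ and nonincreasing in $X$, and such that $E+\kappa I$ is nonincreasing in $I$ for some $\kappa>0$. The control law is

$$u=\overline u\,\Psi(E(\hat x)). \tag{3}$$

### 3.2 Stage I: The Plasma Insulin Funnel

Choose error functions $E^-,E^+$ with $E^-(x)\le E(\hat x)\le E^+(x)$ for every estimate $\hat x$ of $x$ allowed by Assumption 3. Define $J^\pm(Y,X)$ by

$$E^-(Y,X,J^-)=1,\qquad E^+(Y,X,J^+)=-1 .$$

The functions $J^-<J^+$ are Lipschitz, nondecreasing in $Y$ and nonincreasing in $X$. Law (3) gives $u=\overline u$ when $I<J^-$ and $u=0$ when $I>J^+$. In the funnel $J^-\le I\le J^+$ we have $Q^-\le\dot X\le Q^+$, where

$$Q^-(Y,X)=f^-\big(X,\max\{J^-,-I_b\}\big),\qquad Q^+(Y,X)=f^+(X,J^+).$$

Both $Q^\pm$ are Lipschitz and nondecreasing in $Y$, and $Q^\pm+\underline P_2X$ is nonincreasing in $X$.

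### 3.3 Stage II: The Worst-Case Curves

Write $Q=Q^-$, and consider the planar vector fields $F^\pm=(\xi^\pm(Y)-X,\ Q(Y,X))$. The *lower curve* starts at $(a,\xi^-(a))$ and has two arcs.

1. The *fasting arc* follows $F^-$ while $Q<0$. It may be empty or take infinite time. Let $(Y_1,X_1)$ be its end point or limit.
2. If $Y_1<\infty$, the *meal arc* follows $F^+$ from $(Y_1,X_1)$ while $X<\xi^+(Y)$.

Finite limit points are included in the curve. Its *peak* $\Pi\in(a,\infty]$ is the supremum of $Y$ along it.

**Lemma 3.1.** The number $X_1$ is finite, and the lower curve is the graph of a continuous function $X=\alpha(Y)$ with the following properties.

(i) On $(a,Y_1)$ we have $\alpha<\xi^-$ and $\alpha'=Q/(\xi^--\alpha)<0$. On $(Y_1,\Pi)$ we have $\alpha<\xi^+$ and $\alpha'=Q/(\xi^+-\alpha)\ge0$. If $\Pi<\infty$, then $\alpha(\Pi)=\xi^+(\Pi)$. If the fasting arc is nonempty, then $Q(Y,X_1)\le0$ for $Y<Y_1$, and $Q(Y_1,X_1)=0$ when $Y_1<\infty$.

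Suppose now that $\Pi<\infty$, and put $\Omega^-=\{a\le Y\le\Pi,\ X\ge\alpha(Y)\}$.

(ii) An absolutely continuous path that starts in $\Omega^-$ stays there, provided it satisfies $Y\ge a$, $\dot X\ge Q(Y,X)$ and the bounds on $\dot Y$ in (2).

(iii) Every point with $Y\ge a$, $\xi^-(Y)\le X\le\xi^+(Y)$ and $Q(Y,X)\le0$ lies in $\Omega^-$.

**Proof.** (i) On the fasting arc $X$ decreases. The quantity $\omega=\xi^-(Y)-X$ satisfies $\omega(0)=0$ and $\dot\omega=k(t)\omega-Q$ with $k$ locally bounded. Hence $\dot Y=\omega>0$ for $t>0$. The variable $X$ is bounded below, because $Q(Y,X)\ge Q(a,X)>0$ for very negative $X$. If $Y<Y_1$, then $Q(Y,X')\le Q(Y',X')<0$ at all late points $(Y',X')$ of the arc, so $Q(Y,X_1)\le0$.

When $Y_1<\infty$, the meal arc is nonempty, since $X_1\le\xi^-(Y_1)<\xi^+(Y_1)$. On it $Y$ increases, and $Q\ge0$ initially. Suppose $Q$ vanished at time $s$ and were negative on $(s,t]$. Then $X$ would decrease there, and monotonicity would give $Q\ge0$ at time $t$, a contradiction. So $Q\ge0$ and $X_1\le X\le\xi^+(a)$ throughout.

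Neither arc escapes in finite time, since $X$ is bounded and $0\le\dot Y\le\xi^+(a)-X$. A bounded arc either meets its stopping rule or converges to an equilibrium. Both cases give the stated end conditions.

(ii) We use the nearest-point argument of Bony [17]. Let $\zeta=(Y,X)\notin\Omega^-$ with $Y\ge a$. Let $p$ be a nearest point of $\Omega^-$, and put $\nu=\zeta-p$. Call a vector $w$ *inward* if $\langle\nu,w\rangle\le0$. Inward vectors form a convex cone, which contains the initial velocity of every $C^1$ path from $p$ in $\Omega^-$. In particular $(0,1)$ is inward.

The point $p$ is not on the edge $\{Y=a,\ X>\alpha(a)\}$. Otherwise $(1,0)$ and $(0,\pm1)$ would be inward, and $Y\ge a$ would force $\nu=0$. In the remaining cases both $F^\pm(p)$ are inward, as we now check. Note that $F^+-F^-$ is a positive multiple of $(1,0)$.

- On the fasting arc before its end, $F^-$ and $(1,0)$ are inward.
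- In the interior of the meal arc, $F^+$ and $(-1,0)$ are inward.
- At $(Y_1,X_1)$, $F^+$ is inward. The vector $F^-$ is a nonnegative multiple of $F^+$ if the fasting arc is nonempty, and of $(0,1)$ otherwise.
- On the edge $Y=\Pi$, the vector $(-1,0)$ is inward and both fields have nonpositive first component. At the corner $Q\ge0$, and above the corner $(0,-1)$ is inward.

The velocity of the path is a convex combination of $F^\pm(\zeta)$ plus a nonnegative multiple of $(0,1)$. Therefore $\langle\nu,\dot\zeta\rangle\le K|\nu|^2$ for a local Lipschitz constant $K$. The squared distance $\rho$ from the path to $\Omega^-$ satisfies $\dot\rho\le2K\rho$ almost everywhere, so it stays zero.

(iii) If $Y>\Pi$, then $X<\alpha(\Pi)$ and $Q(Y,X)>Q(\Pi,\alpha(\Pi))\ge0$, which is excluded. If $Y\le Y_1$, then $\alpha(Y)\le\xi^-(Y)\le X$. Otherwise $Q(Y,\alpha(Y))\ge0\ge Q(Y,X)$, which gives $X\ge\alpha(Y)$. ∎

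The *upper curve* is the mirror construction. It starts at $(b,\xi^+(b))$, follows $(\xi^+-X,Q^+)$ while $Q^+>0$, and then follows $(\xi^--X,Q^+)$ while $X>\xi^-(Y)$. Let $\Lambda$ be the infimum of $Y$ along it.

The proof above used only the ordering, monotonicity and Lipschitz properties of $\xi^\pm$ and $Q$. It therefore applies after the reflection $(Y,X)\mapsto(-Y,-X)$. The upper curve is a graph $X=\beta(Y)\ge\xi^-(Y)$. If $\Lambda$ is finite, paths obeying (2) with $Y\le b$ and $\dot X\le Q^+$ cannot leave $\Omega^+=\{\Lambda\le Y\le b,\ X\le\beta(Y)\}$.

### 3.4 Stage III: The Nadir Error Function

For $x\in\mathbb R^3$, let $x^s(t)$ solve the worst-case suspension system

$$\dot Y^s=\xi^-(Y^s)-X^s,\qquad \dot X^s=f^+(X^s,I^s),\qquad \dot I^s=-\underline n(I^s+I_b),\qquad x^s(0)=x. \tag{4}$$

The *predicted nadir* is $N(x)=\inf_{t\ge0}Y^s(t)$.

**Lemma 3.2.**

(i) $N$ is finite, $1$-Lipschitz for $\|\cdot\|$, nondecreasing in $Y$, and nonincreasing in $X$ and $I$. Also $N(x)\le Y$, with equality at $x=(Y,\xi^-(Y),-I_b)$ if $Y\le0$.

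(ii) $N$ is nondecreasing along solutions of (1) in $\mathcal X$ while $u=0$.

(iii) The set $\mathcal K=\{x\in\mathcal X:Y\le b,\ N(x)\ge a\}$ is compact and contains $(0,0,-I_b)$.

**Proof.** (i) Solutions of (4) exist for all $t\ge0$, since $f^+$ is Lipschitz and $Y\xi^-(Y)\le0$. Starting from $(Y,\xi^-(Y),-I_b)$ with $Y\le0$, the variable $X^s$ decreases, so $Y^s\ge Y$.

The difference of two solutions satisfies

$$\tfrac{d}{dt}|\delta Y|\le|\delta X|,\qquad \tfrac{d}{dt}|\delta X|\le-\underline P_2|\delta X|+\overline P_3|\delta I|,\qquad \tfrac{d}{dt}|\delta I|=-\underline n|\delta I|.$$

Thus $\|\delta x\|$ is nonincreasing, and $N$ is finite and $1$-Lipschitz. Scalar comparison, applied to $I$, $X$ and $Y$ in turn, gives the monotonicity.

(ii) The same comparison gives $I\le I^s$, $X\le X^s$ and $Y\ge Y^s$. Hence $N(x(t))\ge N(x^s(t))\ge N(x(0))$.

(iii) The set is closed, lies in $\{a\le Y\le b\}$, and contains $(0,0,-I_b)$ by (i). For $x\in\mathcal K$, the bound $Y^s\ge a$ gives $\int_0^1X^s\,dt\le b-a+\xi^-(a)$. On the other hand, $f^+(X,I)\ge-\underline P_2(X-\underline X)+\overline P_3(I+I_b)$. Comparison with this linear equation gives constants $c_1,c_2>0$ such that

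$$\int_0^1(X^s-\underline X)\,dt\ge c_1(X-\underline X)+c_2(I+I_b).$$

Both terms on the right are nonnegative, so $X$ and $I$ are bounded. ∎

For $0<\varepsilon\le\varepsilon_0:=\min\{1,|a|/3\}$, define the error function

$$E_\varepsilon(x)=\frac{N(x)-a}{\varepsilon}-c(I+I_b)-3,\qquad E^\pm=E_\varepsilon\pm1. \tag{5}$$

Its Lipschitz constant is at most $2/\varepsilon$, so these $E^\pm$ meet the requirement of Section 3.2 when $\|\Delta\|\le\varepsilon/2$.

Let $\Pi_\varepsilon$ be the peak of the lower curve for (5). It does not depend on $b$, $\overline u$ or $\Delta$.

### 3.5 Feasibility Conditions

For a general error function we use three conditions.

1. **Hyperglycemia condition:**
$$\Pi<b. \tag{C1}$$
*Interpretation:* A fast that drains insulin action, followed by the largest meal, must not carry glucose to the upper limit.

2. **Hypoglycemia condition:**
$$\Lambda>a\qquad\text{or}\qquad J^+(a,\xi^-(a))<-I_b. \tag{C2}$$
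*Interpretation:* Either the mirror test is passed, or the funnel contains no state at the lower limit from which glucose can fall.

3. **Actuation condition:** There is $\eta>0$ such that, along all solutions of (1) in $\mathcal X$ with $a\le Y\le b$, almost everywhere,
$$\tfrac{d}{dt}E^-\le0\quad\text{while }u=\overline u\text{ and }1<E^-<1+\eta, \tag{C3a}$$
$$\tfrac{d}{dt}E^+\ge0\quad\text{while }u=0\text{ and }-1-\eta<E^+<-1. \tag{C3b}$$
*Interpretation:* Full infusion holds one side of the funnel, and suspension holds the other.

The admissible initial set is

$$\mathcal S=\{x\in\mathcal X:\ a<Y<b,\ \ J^-\le I\le J^+,\ \ (Y,X)\in\Omega^-\}.$$

If the first alternative of (C2) is used, we also require $(Y,X)\in\Omega^+$.

Finally, let $X_M\ge0$ and $I_M$ be the maxima of $X$ and $I$ on $\mathcal K$. The following constants depend only on the model data and the tube:

$$v=\xi^+(a)-\underline X+\frac{\overline P_2X_M+\overline P_3I_b}{\underline P_2},\qquad L=5+c(I_M+I_b),\qquad M=\overline P_2\,\xi^-(a)+\overline P_3I_b .$$

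### 3.6 Main Result

**Theorem 3.3.** Consider (1) under Assumptions 1–3, and let $\varepsilon$ range over $(0,\varepsilon_0]$.

**(A) Prescribed pump.** If (C1)–(C3) hold, every solution of (1), (3) that starts in $\mathcal S$ stays in $\mathcal S$. In particular, $\underline G<G(t)<\overline G$ and $u(t)\in[0,\overline u]$ for all $t\ge0$.

**(B) Sufficiency of the test.** Suppose that $\Pi_\varepsilon<b$ and

$$\|\Delta\|\le\frac\varepsilon2,\qquad \frac{\overline u}{V}\ge\overline n(I_M+I_b)+\frac{v}{c\,\varepsilon}. \tag{6}$$

Then (5) satisfies (C1)–(C3), the set $\mathcal S$ is nonempty, and every solution starting in $\mathcal S$ satisfies $a+\varepsilon\le Y\le\Pi_\varepsilon$.

**(C) Necessity of the test.** Suppose a causal controller, with any finite pump limit and any initial state in $\mathcal X$, keeps $a+\delta\le Y\le h$ for all times and scenarios, where $0<\delta\le|a|$ and $h\le b$. Then $\Pi_\varepsilon\le h$ whenever

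$$L\varepsilon<\min\Big\{\frac\delta2,\ \frac{\underline S_G^{\,2}\delta^2}{8M}\Big\}. \tag{7}$$

Consequently,

$$\text{the tube is achievable}\iff \Pi_\varepsilon<b\text{ for some }\varepsilon\iff\Pi_\varepsilon<b\text{ for all small }\varepsilon.$$

**Proof.** Stages I and II prove (A), Stage III proves (B), and Stages IV–VI prove (C).

**Stage I: Invariance of the insulin funnel.**

Let $T\in(0,\infty]$ be the first time at which $Y\in\{a,b\}$. Suppose $E^-$ exceeds $1$ before $T$. Then there is an interval $[s,t]$ with $E^-=1$ at $s$ and $1<E^-<1+\eta$ on $(s,t]$. There $E(\hat x)>1$, so $u=\overline u$, which contradicts (C3a). In the same way, (C3b) gives $E^+\ge-1$.

Hence $J^-\le I\le J^+$ and $Q^-\le\dot X\le Q^+$ up to time $T$.

**Stage II: Invariance of the glucose constraint.**

By Lemma 3.1(ii), $(Y,X)$ stays in $\Omega^-$ up to time $T$. Under the first alternative of (C2), it also stays in $\Omega^+$. Suppose $T<\infty$.

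*Upper boundary.* We have $Y(T)\le\Pi<b$, so $Y(T)=a$.

*Lower boundary.* Under the first alternative, $Y(T)\ge\Lambda>a$, a contradiction. Under the second,

$$J^+(a,X(T))\ge I(T)\ge-I_b>J^+(a,\xi^-(a)),$$

so $X(T)<\xi^-(a)$. By (2), $Y$ is then strictly increasing just before $T$. This contradicts $Y>a$ on $[0,T)$.

Thus $T=\infty$, which proves (A).

**Stage III: The nadir law meets the conditions.**

Condition (C1) is assumed. Since $N\le Y$, we have $E_\varepsilon(a,X,-I_b)\le-3$ for every $X$. Hence

$$J^-(a,X)<J^+(a,X)<-I_b, \tag{8}$$

which gives the second alternative of (C2). We use this alternative to define $\mathcal S$. While $u=0$, the nadir $N$ is nondecreasing and $I$ is nonincreasing, so (C3b) holds.

If $E^->1$ and $Y\le b$, then $N>a$, so $x\in\mathcal K$. With $u=\overline u$, condition (6) gives $\dot I\ge v/(c\varepsilon)>0$. Lemma 3.2(i) then gives

$$\tfrac{d}{dt}N\le\max\{\dot Y,0\}+\max\{-\dot X,0\}/\underline P_2\le v.$$

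Therefore $\frac{d}{dt}E^-\le v/\varepsilon-c\dot I\le0$, which is (C3a).

On $\mathcal S$ we have $Y\le\Pi_\varepsilon$. We also have $E_\varepsilon\ge-2$, and so $Y\ge N\ge a+\varepsilon$.

To see that $\mathcal S$ is nonempty, take $x=(Y,\xi^-(Y),-I_b)$ with $Y=a+3\varepsilon\le0$. Lemma 3.2(i) gives $E_\varepsilon(x)=0$. Hence $J^-<-I_b<J^+$ and $Q^-=f^-(\xi^-(Y),-I_b)<0$ at this point. By Lemma 3.1(iii), $x\in\mathcal S$. This proves (B).

**Stage IV: A bound on the insulin of any safe controller.**

Take a controller as in (C), and let $R$ be the closure of the set of states that it reaches over all times and scenarios. Since $Y$ and $u$ are bounded, $R$ is compact. Put $m=\min_RY\ge a+\delta$.

*Claim.* For every $x\in R$, $\xi\in\{\xi^-,\xi^+\}$ and $f\in\{f^-,f^+\}$, there is a Lipschitz path $[0,\infty)\to R$ starting at $x$ with

$$\dot Y=\xi(Y)-X,\qquad\dot X=f(X,I),\qquad\dot I\ge-\underline n(I+I_b). \tag{9}$$

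We call it a $(\xi,f)$-path.

To prove the claim, take reached states $x_k\to x$. Continue the scenario that reaches $x_k$ on successive intervals of length $1/k$. On each interval use $n=\underline n$, together with constant values of $S_G,D,P_2,P_3$ that attain $\xi$ and $f$ at the state where the interval begins. Causality makes this recursion well defined. The continuations stay in $R$ and are uniformly Lipschitz. They satisfy the inequality in (9), and the two equations up to $O(1/k)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. Passing to the limit in the integral form of (9) proves the claim.

Now compare a $(\xi^-,f^+)$-path with the solution of (4) from the same point. We obtain $I\ge I^s$, $X\ge X^s$ and $Y^s\ge Y\ge m$. Hence $N\ge m$ on $R$, and $R\subset\mathcal K$.

Fix $\varepsilon$ satisfying (7), and let $Q$, $\alpha$ and $(Y_1,X_1)$ refer to (5). Put $a'=a+L\varepsilon$ and $d=m-a'>0$. For $x\in R$, the Lipschitz bound gives $N(Y-d,X,I)\ge a'$. By the choice of $L$, it follows that $E_\varepsilon(Y-d,X,I)\ge2$, that is, $I\le J^-(Y-d,X)$. Thus

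$$f^-(X,I)\le Q(Y-d,X)\le Q(Y,X)\qquad\text{on }R. \tag{10}$$

**Stage V: Fasting forces insulin action down to $X_1$.**

We show that $R$ contains a point with $X\le X_1$. Inequality (8) holds for every $\varepsilon$, so $Q(a,\xi^-(a))=f^-(\xi^-(a),-I_b)<0$. The fasting arc is therefore nonempty, and on it $-M\le Q<0$.

Choose $x_0=(m,X_0,I_0)\in R$. Since $N(x_0)\ge m$, the solution of (4) from $x_0$ has $\dot Y^s(0)\ge0$. Hence

$$X_0\le\xi^-(m)\le X^*:=\xi^-(a+\delta).$$

If $X^*\le X_1$, we are done. Otherwise the fasting arc passes through a point $(Y^*,X^*)$ with $Y^*<Y_1$.

We claim that $Y^*>a'$. If not, $Y\le a+\delta/2$ on the arc up to that point. Put $\gamma=\xi^-(a+\delta/2)-X^*$. Since $\xi^-(Y)=\underline S_G(e^{-Y}-1)$ for $Y\le0$, we have $\gamma\ge\underline S_G\delta/2$. Integrating $|dY/dX|=(\xi^-(Y)-X)/|Q|$ along the arc gives

$$Y^*-a\ge\frac1M\int_{X^*}^{X^*+\gamma}(X^*+\gamma-X)\,dX=\frac{\gamma^2}{2M}>L\varepsilon,$$

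a contradiction. So $a'<Y^*<Y_1$, and $X_0\le X^*<\alpha(a')$.

Follow a $(\xi^-,f^-)$-path from $x_0$, and put $Z=Y-d$. Then $Z\ge a'$, with equality initially. While $Z<Y_1$, we have $\alpha'(Z)<0$ and $\xi^-(Y)\le\xi^-(Z)$. Wherever $X>\alpha(Z)$, inequality (10) and Lemma 3.1(i) therefore give

$$\tfrac{d}{dt}\big(X-\alpha(Z)\big)\le Q(Z,\alpha(Z))-\alpha'(Z)\big(\xi^-(Z)-\alpha(Z)\big)=0 .$$

So $X\le\alpha(Z)$ until $Z$ reaches $Y_1$. If it does, then $X\le X_1$ at that time.

If it never does, then $Q(Z,X_1)\le0$ at all times. By (10), $\dot X\le-\underline P_2(X-X_1)$ whenever $X\ge X_1$. Hence $\limsup_{t\to\infty}X\le X_1$, and compactness of $R$ gives the required point.

**Stage VI: A meal forces glucose up to the peak.**

Suppose $h<\Pi_\varepsilon$. On $[a,h]$, define $\bar\alpha(Y)=X_1$ for $Y\le Y_1$ and $\bar\alpha(Y)=\alpha(Y)$ for $Y>Y_1$. This includes the case $Y_1=\infty$. By Lemma 3.1(i), $\bar\alpha$ is $C^1$ and satisfies

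$$\bar\alpha<\xi^+,\qquad Q(Y,\bar\alpha)\le\bar\alpha'\,(\xi^+-\bar\alpha).$$

Follow a $(\xi^+,f^-)$-path from the point found in Stage V. Initially $X\le\bar\alpha(Y)$. Wherever $X>\bar\alpha(Y)$, inequality (10) gives

$$\tfrac{d}{dt}(X-\bar\alpha)\le Q(Y,\bar\alpha)-\bar\alpha'\,(\xi^+-X)\le\bar\alpha'\,(X-\bar\alpha).$$

By Gronwall's inequality, $X\le\bar\alpha(Y)$ for all time. Then $\dot Y\ge\min_{[a,h]}(\xi^+-\bar\alpha)>0$ for all time, which contradicts $Y\le h$. This proves (C).

Finally, an achievable tube satisfies the hypothesis of (C) with some $h<b$, so $\Pi_\varepsilon<b$ for all small $\varepsilon$. Conversely, suppose $\Pi_\varepsilon<b$ for one $\varepsilon$. With $\hat x=x$, law (3) with (5) is a Lipschitz feedback and hence a causal controller. By (B), it achieves the tube. ∎

## 4 Analytical Evaluation and Comparison

Theorem 3.3 is exact when the pump limit is free. This section compares part (A) with [1, Theorem 3.1] when the pump limit is fixed.

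### 4.1 The Baseline Conditions

GSTC uses exact glucose and the signals

$$X_{\rm ref}=\kappa_1\Psi\Big(\frac{2G-\overline G-\underline G}{\overline G-\underline G}\Big),\qquad I_{\rm ref}=\kappa_2\Psi\Big(\frac{X_{\rm ref}-\hat X}{\rho_X}\Big),\qquad u=\overline u\,\Psi\Big(\frac{I_{\rm ref}-\hat I}{\rho_I}\Big).$$

The funnel widths $\rho_X,\rho_I$ decrease from $p_X,p_I$ to $q_X,q_I>0$. Write $r_X=\sup|\dot X_{\rm ref}|$ and $r_I=\sup|\dot I_{\rm ref}|$. After nonnegative terms are dropped, the six conditions of [1] give

$$\kappa_1-p_X-\Delta_X>\max\{0,\xi^+(b)\},\qquad p_X+\Delta_X<\xi^-(a), \tag{11}$$

$$\underline P_3(\kappa_2-p_I-\Delta_I)-\overline P_2(\kappa_1-q_X+\Delta_X)>r_X,\qquad \underline P_2(q_X-\Delta_X)-\overline P_3(p_I+\Delta_I)>r_X, \tag{12}$$

$$\overline u/V-\overline n(\kappa_2-q_I+\Delta_I+I_b)>r_I,\qquad \underline n(q_I-\Delta_I+I_b)>r_I. \tag{13}$$

In [1] the suprema are taken along the closed-loop trajectory, which is not known in advance. We say the conditions hold *a priori* if $r_X,r_I$ bound these derivatives throughout the final funnels. Precisely, the bounds must hold for the widths $q_X,q_I$ and for all parameter values, meals and constant admissible errors, at every state with $a\le Y\le b$ whose estimate lies in both closed funnels.

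**Proposition 4.1.** If the conditions of [1] hold a priori, then (C1)–(C3) hold for some error function, with the same $\overline u,\Delta_X,\Delta_I$ and with $\Delta_Y=0$. The set $\mathcal S$ is nonempty, although it need not contain the initial set of [1].

**Proof.** Take $E=\big(\kappa_2\Psi((X_{\rm ref}-X)/q_X)-I\big)/q_I$ and $E^\mp(x)=E(Y,X\pm\Delta_X,I\pm\Delta_I)$. Then $J^-\le\kappa_2-q_I-\Delta_I$ and $J^+\ge q_I+\Delta_I$.

By (13), the inequalities in (C3) hold with a uniform strict margin on the surfaces $I=J^\mp$. The derivatives of $E^\mp$ along (1) are uniformly Lipschitz in $I$, so (C3) holds for small $\eta$.

The lower curve starts above the graph $X=X_{\rm ref}-q_X-\Delta_X$. On this graph $J^-=\kappa_2-q_I-\Delta_I>0$, so $Q^->r_X$ by (12). The curve therefore cannot cross the graph while $Y\le b$. If $\Pi\ge b$, then (11) gives $\alpha(b)>\xi^+(b)$, contrary to Lemma 3.1(i). This proves (C1).

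The upper curve starts below the graph $X=X_{\rm ref}+q_X+\Delta_X$. There $J^+=q_I+\Delta_I$, so $Q^+<-r_X$ by (12). If $\Lambda\le a$, then $\beta(a)\le q_X+\Delta_X<\xi^-(a)$, which is impossible. This proves (C2).

Here $Q^-\le Q^+$. The increasing function $Y\mapsto Q^-(Y,\xi^-(Y))$ is thus nonpositive at $\Lambda$ and positive at $\Pi$, and it has a zero in $[\Lambda,\Pi]$. By Lemma 3.1(iii) and its mirror image, the corresponding point lies in $\Omega^-\cap\Omega^+$. Taking $I=\max\{J^-,-I_b\}$ gives $f^-(X,I)=0$, hence $X\ge\underline X$, and we obtain a point of $\mathcal S$. ∎

### 4.2 A Strict Gain at the Same Pump Limit

Take the nominal values of [1] as known constants: $G_b=80$, $P_2=0.025$, $P_3=1.3\times10^{-5}$, $n=5/54$ and $V=12$, with the range 70–180 mg/dL. We set $I_b=15$ mU/L and let $S_G\in(0,0.028]$ be a known constant. Put $D_0=880S_G/7$, the meal bound at which $\xi^+(b)=\xi^-(a)$.

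**Proposition 4.2.**

(i) Suppose the hypotheses of [1, Theorem 3.1] hold from one initial state for every meal signal, even with $r_X,r_I$ taken only along trajectories. Then, for any gains, transformation and pump limit,
$$\overline D\le D_0+\min\{0.81,\ 9.2\sqrt{S_G}\}.$$

(ii) For $\overline D=D_0+1.48$, $\Delta=0$ and the pump limit $\overline u=144$ of [1], an affine error function satisfies (C1)–(C3), with $\mathcal S$ nonempty.

At the nominal value $S_G=0.028$, the two meal bounds are $4.33$ and $5$ mg/dL/min. As $S_G\to0$, the first tends to $0$ and the second to $1.48$.

**Proof.** (i) Put $A=\xi^-(a)=S_G/7$. The proof in [1] establishes $|X_{\rm ref}-\hat X|<\rho_X$ along every trajectory. With (11) and (12), this gives $|X-X_{\rm ref}|<A$ and $|\dot X_{\rm ref}|<P_2A$.

Suppose $X_{\rm ref}=r>0$ at some time, and set $D=0$ from then on. At elapsed times $t<r/(P_2A)$ we have $X_{\rm ref}\ge r-P_2At>0$. Glucose then exceeds the midpoint 125, so $\xi^-(Y)\le-2.52A$ and

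$$\dot Y\le-1.52A-(r-P_2At).$$

During this period $Y$ can fall by at most $\ln(180/125)$. Integration gives

$$1.52\,r+3.5\,r^2/S_G\le P_2\ln1.44<0.00912,$$

and so $180r\le\min\{0.81,9.2\sqrt{S_G}\}$. Safety under $D\equiv\overline D$ requires

$$(\overline D-100S_G)/180=\xi^+(b)\le\sup X\le\sup X_{\rm ref}+A.$$

These two estimates prove (i).

(ii) Put $\sigma=1000A\in(0,4]$, $y=Y-a$, $z=1000(X-A)$ and $j=0.52(I+15)$. The model becomes

$$\dot y=0.008\sigma(e^{-y}-1)-\frac z{1000}+\frac{De^{-y}}{70},\qquad \dot z=0.025(j-7.8-\sigma-z),\qquad \frac{dj}{dt}=-nj+\frac{13u}{300}.$$

The relevant ranges are $0\le y\le\ln(18/7)<0.9445$, $z\ge-11.8$, $j\ge0$ and $D\le5$. Let $w=56y-3z-j$ and $E=E^\pm=10w-2$. Then $J^-$ corresponds to $w=0.3$ and $J^+$ to $w=0.1$.

*Condition (C2).* At $y=z=0$, the equation $w=0.1$ gives $j<0$. This is the second alternative.

*Condition (C3).* Take $\eta=1$, so that only $0\le w\le0.4$ matters. Eliminating $z$ gives

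$$\dot w=\Big[\sigma(0.448e^{-y}-0.373)+0.585+\tfrac{0.019}{3}(56y-w)\Big]+kj+0.8De^{-y}-\tfrac{13}{300}u,$$

where $k=5/54-0.075-0.019/3\in(0,0.0113)$.

The bracket is affine in $\sigma$ and positive at $\sigma=0$. At $\sigma=4$ it decreases in $y$ and exceeds $0.1$ at $y=\ln(18/7)$. This gives (C3b).

Since $j=56y-3z-w\le88.3$, the input $u=144$ gives
$$\dot w\le0.3+0.585+0.34+1+4-6.24<0.$$
This gives (C3a).

*Condition (C1).* Let $s=180-70e^y\in[0,110]$. The lower curve starts at $(s,z)=(110,0)$, above the line $z=8.3-0.3s$. On this line, both $F^\pm$ satisfy

$$\dot z\ge1.4y-1.1325+0.03s,\qquad -\dot s\le-0.014+0.0943s-0.0003s^2.$$

The ratio $(-\ln(1-\theta)-\theta)/\theta^2$ is increasing and is below $0.9$ at $\theta=11/18$. Hence $y\ge0.944-s/180-0.9(s/180)^2$, and

$$\dot z+0.3\dot s\ge0.19-0.0061s+0.000051s^2>0,$$

because the discriminant is negative. So the curve does not cross the line. If $\Pi\ge b$, it would have $z\ge8.3$ at $Y=b$. But $\alpha(b)\le\xi^+(b)$ means $z\le1.48/0.18<8.3$. Therefore $\Pi<b$.

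Finally, the state with $X=\xi^-(Y)$, $j=0$ and $w=0.2$ has $a<Y<0$ and $Q^-<0$. It lies in $\mathcal S$ by Lemma 3.1(iii). ∎

## 5 Discussion and Future Work

Parts (B) and (C) of Theorem 3.3 also give a quantitative comparison. If any causal controller keeps $Y$ in $[a+\delta,h]$ with $h<b$, the nadir law keeps it in $(a,h]$, starting from $\mathcal S$. It needs a pump limit of order $\delta^{-2}$ and tolerates estimation errors of order $\delta^2$. If the test fails for every $\varepsilon$, no pump, estimator or adaptation scheme can hold the tube with a margin.

The result has three limitations. First, the conditions for a prescribed pump are only sufficient, and the bound (6) has not been optimized and may far exceed the capacity of a real device. Second, necessity uses the freedom of the parameters to vary in time. For unknown constant parameters, (A) and (B) still hold, but a controller might do better by identifying them. Third, unlike GSTC, the nadir law uses the parameter bounds online and requires a forward solution of (4).

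An exact test for a prescribed pump remains open. So does the extension to subcutaneous absorption, where the planar reduction used here is no longer available.

## 6 Conclusion

For the three-state Bergman model with bounded meals and time-varying interval parameters, we characterized the glucose tubes that can be held with a positive margin when the pump limit and initial state are free. The test compares the peak of a planar curve with the upper glucose limit. Every such tube is held by a feedback law based on the predicted nadir, given a large enough pump and an accurate enough state estimate. For a prescribed pump, the same analysis gives sufficient conditions that are strictly weaker than the a priori form of the GSTC conditions.
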